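\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hfill$\diamond$\par\medskip}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\G}{\mathbf G}
\newcommand{\J}{\mathbf J}\newcommand{\M}{\mathbf M}\newcommand{\T}{\mathbf T}
\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}\newcommand{\vv}{\mathbf v}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Sp}{S_{\rm pure}}\newcommand{\Sh}{S_{\rm hyb}}\newcommand{\Sbl}{S_{\rm blend}}

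\begin{document}
\title{The Limits of Hybrid-$(\ell_1,\ell_2)$ Sampling\\ of Data Elements with Worst-Case Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kundu, Drineas and Magdon-Ismail approximate a matrix in spectral norm by sampling its
elements from a tuned mixture of the $\ell_1$ and $\ell_2$ distributions. We determine how
far this can be improved when the magnitudes of the elements are arbitrary but known, and
their signs are worst case. Let $n$ be the larger dimension. For all magnitudes and every
sampling distribution, one convex program gives the least error of any estimator, up to a
constant factor in the error and a factor $O(\sqrt{\log n})$ in the sample size. Three sharp
comparisons follow, in which estimators are unrestricted and small elements may be truncated.
Allowing a constant factor in accuracy, the largest saving of the hybrid over the better of
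$\ell_1$ and $\ell_2$ sampling is $\Theta(n^{1/3})$. With the same allowance, the largest
saving over the hybrid by a rule that grows between linearly and quadratically in the
magnitude is $\Theta(n^{1/4})$. If the best adaptive algorithm reads $Q\ge n$ elements, the
best hybrid reads $O(n\sqrt Q)$, and this is tight. We also show that, up to a constant in
accuracy and logarithmic factors in size, no encoding of the matrix is shorter than the best
element-wise sample.
\end{abstract}

\section{Introduction}

We ask how many elements of a data matrix $\A\in\R^{m\times n}$ must be seen in order to
approximate it in the spectral norm. This is the step on which the usual guarantees for PCA
from sampled elements rest. Kundu, Drineas and Magdon-Ismail~\cite{KDM} draw $s$ elements
independently from
\begin{equation}\label{eq:hybrid}
p_{ij}=\alpha\frac{|\A_{ij}|}{\|\A\|_1}+(1-\alpha)\frac{\A_{ij}^2}{\|\A\|_F^2}
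\end{equation}
and rescale them. They choose $\alpha$ for each matrix by minimizing a matrix-Bernstein
bound, and find that the mixture can outperform both of its ingredients. Upper bounds and
experiments leave three questions open. How large can this advantage be? Does it survive if
the sample is processed by a better estimator? How much more could another way of sampling gain?

The distribution (\ref{eq:hybrid}) depends only on the magnitudes of the elements, and at a
fixed absolute accuracy so does the optimal $\alpha$ of~\cite{KDM}. We therefore fix the
magnitudes, give them to the algorithm for free, and let an adversary choose the signs.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\bf Problem: approximation with known magnitudes}\\[0.08in]
Fix a nonnegative $\M\in\R^{m\times n}$ and $\epsilon>0$. For an unknown $\A$ with
$|\A_{ij}|=\M_{ij}$, read as few elements as possible and output any matrix $\hat\A$ such
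that, for every such $\A$,
\begin{equation}\label{eq:problem}
\PP\big[\nm{\A-\hat\A}\le\epsilon\big]\ge 2/3 .
\end{equation}
\end{minipage}}
\end{center}
The output need not be sparse, unbiased, linear in the sample, or efficiently computable.

\subsection{Notation}

Matrices and vectors are bold. We write $\nm{\cdot}$ for the spectral or Euclidean norm,
$\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute values, and
$\oplus$ for the block-diagonal sum. Inequalities and minima of matrices are element-wise.
The letters $C,c$ denote positive absolute constants that may change between occurrences, and
$c_0=1/1600$. We set $0/0=0$ and $y/0=\infty$ for $y>0$. Two facts are used often: $|\X|\le\Y$
implies $\nm\X\le\nm\Y$, and a nonnegative matrix has norm at most the largest of its row and
column sums (Schur's test).

A matrix $\A$ with $|\A|=\M$ is a \emph{signing} of $\M$. An algorithm, possibly adaptive, is
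\emph{$\epsilon$-accurate} if it satisfies (\ref{eq:problem}). Its cost is the expected number
of distinct elements it reads, maximized over signings. The infimum of this cost is
$Q(\M,\epsilon)$.

Sampling at \emph{rates} $q=(q_{ij})\ge0$ means reading each element independently with
probability $\min(1,q_{ij})$. It costs $\cost(q)=\sum_{ij}\min(1,q_{ij})$. The rates are
\emph{$\epsilon$-sufficient} if some estimator based on this sample is $\epsilon$-accurate.
Raising rates preserves sufficiency, since a sample can be thinned. An element is \emph{light}
if $q_{ij}<1$, and $\M_q$ is $\M$ with all other elements set to zero. Note that $s$
independent draws from a distribution $p$ read $(i,j)$ with probability at most
$\min(1,sp_{ij})$. Our lower bounds for given rates use only such bounds on the marginals, so
they cover sampling with replacement.

\subsection{Prior work}

Element-wise sparsification goes back to Achlioptas and McSherry~\cite{AM}, who sample large
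elements by their squares and small ones by their magnitudes. Arora, Hazan and
Kale~\cite{AHK} analyze $\ell_1$ sampling, and Drineas and Zouzias~\cite{DZ} analyze $\ell_2$
sampling after truncation of small elements. The mixture (\ref{eq:hybrid}) is studied
in~\cite{KD,KDM}.

Two optimality results are closest to ours. Achlioptas, Karnin and Liberty~\cite{AKL} weight
$\ell_1$ probabilities by row norms. For a class of wide matrices, this nearly minimizes the
Bernstein bound of the unbiased sketch. Braverman, Krauthgamer, Krishnan and
Sapir~\cite{BKKS} extend the resulting sample bound to all matrices by also using column
norms, and construct particular matrices that have no much sparser approximation. Both papers
observe that their bounds can beat earlier ones by about $\sqrt n$. Neither gives a lower bound
for general estimators on a given matrix of magnitudes. Lower bounds that do cover all
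estimators are known for noisy low-rank completion~\cite{Lou,XYC} and for computing the row
means of a matrix in an $\ell_p$ ball~\cite{Hei}. Musco and Ramesh~\cite{MR} obtain
pattern-by-pattern bounds for a different problem, learning a sparse approximation from
matrix-vector products.

Our tools are classical. That linear estimators are nearly minimax for hyperrectangles and for
linear functionals in Gaussian noise is shown in~\cite{DLM,Don}; Lemma~\ref{lem:dual} adapts
that duality to the spectral norm. We also use Assouad's method~\cite{Tsy}, medians of means
over a net~\cite{LM}, and standard facts on nets and Gaussian matrices~\cite{Ver}. The
$\sqrt{\log n}$ in our upper bounds comes from Bandeira and van Handel~\cite{BvH}, and the
example showing that it is needed is modeled on Seginer's~\cite{Seg}.

\subsection{Our Contributions}

All results concern problem (\ref{eq:problem}), and $n$ is the larger dimension in this summary.

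$\bullet$ For every $\M$ and all sampling rates we find the least error of any estimator, up to
a constant in the error and $O(\sqrt{\log n})$ in the rates (Theorem~\ref{thm:main}). This
gives a converse to the main theorem of~\cite{KDM} for each $\M$ and each $\alpha$.

$\bullet$ Mixing $\ell_1$ and $\ell_2$ can save a factor of order $n^{1/3}$ over both of them,
whatever estimator and truncation they use. Allowing truncation and a constant factor in
accuracy, it never saves more (Theorem~\ref{thm:mix}).

$\bullet$ In the same sense, other rules between $\ell_1$ and $\ell_2$ can save a factor of
order $n^{1/4}$ over the best hybrid, and no more (Theorem~\ref{thm:mix}). The extremal rule
reverses the usual prescription: it uses $\ell_2$ on small elements and $\ell_1$ on large ones.

$\bullet$ For every $\M$, up to a constant in accuracy and logarithmic factors in size,
independent sampling at the best rates is optimal among all adaptive algorithms, and even
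among encodings that see all of $\A$ (Theorem~\ref{thm:all}). The best hybrid costs
$O(n\sqrt{Q+n})$, which is tight throughout the range $n\le Q\le n^2$ (Theorem~\ref{thm:gap}).

\subsubsection{A Motivating Example}\label{sec:example}

Let $\J_{k,l}$ be the $k\times l$ matrix with all elements $(kl)^{-1/2}$, which has norm one.
For $t$ dividing $n$, let $\Z$ be the $n\times n$ block-diagonal matrix whose $t\times t$
blocks are filled with $n^{-1/2}$. It has $nt$ nonzeros and norm $t/\sqrt n$. Take $n=t^3$ and
\begin{equation}\label{eq:ex1}
\M=\J_{n,n}\oplus\J_{1,t^2}\oplus\Z .
\end{equation}
Every signing has norm one, and $\Z$ is negligible. We need about $n$ samples from the first
block and a constant fraction of the second. By the time $\ell_1$ sampling has covered the
second block, it has spent $nt$ samples on the first. By the time $\ell_2$ sampling has covered
the first block, it has spent $nt$ samples on $\Z$.

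The hybrid avoids both losses. Here $\|\M\|_1\le3n$ and $\|\M\|_F^2=t+2$. For $\alpha=1/2$ we
have $\M_{ij}/p_{ij}\le6n$, and the numbers
$\M_{ij}^2/p_{ij}\le2\min(3n\M_{ij},t+2)$ have row and column sums $O(n)$. So Theorem~1
of~\cite{KDM} gives any fixed accuracy with $O(n\log n)$ draws. We will prove that no estimator
can bring $\ell_1$ or $\ell_2$ sampling below order $n^{4/3}$ at a small fixed accuracy.

\section{Main Result}

For rates $q$ and a nonnegative matrix $\Y$, define
\[
\nu_q(\Y)^2=\max\Big\{\max_i\sum_j\frac{\Y_{ij}^2}{q_{ij}},\ \max_j\sum_i\frac{\Y_{ij}^2}{q_{ij}}\Big\}.
\]
The quantity that governs the error is the value of the convex program
\begin{equation}\label{eq:K}
K(\M,q)=\min_{0\le\Y\le\M_q}\ \max\big\{\nm{\M_q-\Y},\ \nu_q(\Y)\big\}.
\end{equation}
It splits the light elements into a part $\Y$ to be estimated and a part to be abandoned.

\begin{theorem}\label{thm:main}
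Let $\M\in\R^{m\times n}$ be nonnegative, let $q$ be any rates, and put $K=K(\M,q)$.
\begin{enumerate}
\item[(a)] If an $\epsilon$-accurate algorithm reads each light element $(i,j)$ with
probability at most $c_0q_{ij}$ on every signing, then $\epsilon\ge K/72$.
\item[(b)] Let $0<\delta\le1/3$ and $L=\ln((m+n)/\delta)$. Algorithm~\ref{alg} samples at
rates $q\sqrt L$, and for every signing $\nm{\A-\hat\A}\le CK$ with probability at least
$1-\delta$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Element-wise sampling with shrinkage}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\M$, rates $q$, failure probability $\delta$, access to a signing $\A$.
\STATE Solve (\ref{eq:K}) to obtain $K$ and a minimizer $\Y$.
\STATE Put $\Y'_{ij}=\min(\Y_{ij},Kq_{ij})$ on light elements and $\Y'_{ij}=\M_{ij}$ elsewhere.
\STATE Read each element independently with probability $\pi_{ij}=\min(1,q_{ij}\sqrt L)$.
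\STATE \textbf{Output:} $\hat\A_{ij}=\operatorname{sign}(\A_{ij})\Y'_{ij}/\pi_{ij}$ if $(i,j)$
was read, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

For $q=sp$ with $p$ as in (\ref{eq:hybrid}), we have
$s\,\nu_q(\M)^2=\rho^2(\alpha)+\sigma_{\min}^2(\A)$, where $\rho^2(\alpha)$ is the variance
term of~\cite{KDM}. Program (\ref{eq:K}) lowers this term in two ways: it ignores elements that
can be read outright, and it abandons a part of small norm. Part (a) says that no estimator can
do essentially more. Part (b) shows that the second term $\gamma(\alpha)$ of~\cite{KDM}, which
measures the largest rescaled element, can be removed by clipping.

\subsection{Proof of Theorem~\ref{thm:main}}

For part (b) we use the following bound, obtained by applying the cited result to the symmetric
dilation of $\X$.

\begin{lemma}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{lem:bvh}
Let $\X\in\R^{m\times n}$ have independent zero-mean elements with $|\X_{ij}|\le\gamma$, and
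let the variances sum to at most $\sigma^2$ in every row and column. With probability at least
$1-\delta$, $\nm\X\le C\big(\sigma+\gamma\sqrt{\ln((m+n)/\delta)}\big)$.
\end{lemma}

If $K=0$ then $\M_q=0$ and the output is exact, so let $K>0$. On light elements
$0\le\Y_{ij}-\Y'_{ij}\le\Y_{ij}^2/(Kq_{ij})$, and the right side has row and column sums at
most $K$. By Schur's test, $\nm{\A-\E\hat\A}\le\nm{\M-\Y'}\le2K$. The matrix $\hat\A-\E\hat\A$
vanishes where $\pi_{ij}=1$ and satisfies Lemma~\ref{lem:bvh} with $\sigma=K$ and
$\gamma=K/\sqrt L$. This proves (b).

For part (a) we find one vector $\x$ for which $\A^T\x$ is already hard to estimate. Given
$\x\ge0$ and $\theta\in[0,1]^{m\times n}$, write
\[
\omega_j=\sum_i x_i\M_{ij}\theta_{ij}.
\]

\begin{lemma}\label{lem:dual}
After transposing $\M$ and $q$ if necessary, there are a unit vector $\x\ge0$ and a $\theta$
supported on light elements such that $\sum_iq_{ij}\theta_{ij}^2\le1$ for all $j$, and
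$\sum_j\omega_j^2\ge K^2/4$.
\end{lemma}
\begin{Proof}
Replace $\M$ by $\M_q$. Let $\Y$ range over the matrices with $0\le\Y\le\M$ that vanish where
$q$ does, let $\lambda$ range over probability vectors in $\R^m$, and set
\[
\Psi(\Y,\lambda)=\sum_j\Big[\Big(\sum_i\sqrt{\lambda_i}\,(\M-\Y)_{ij}\Big)^2
+\sum_i\lambda_i\frac{\Y_{ij}^2}{q_{ij}}\Big].
\]
This is continuous and convex in $\Y$. It is concave in $\lambda$, because each
$\sqrt{\lambda_i\lambda_k}$ is concave and has a nonnegative coefficient. By the minimax
theorem, $\min_\Y\max_\lambda\Psi=\max_\lambda\min_\Y\Psi$; call this value $K_r^2$. A minimax
solution $\Y^r$ has $\nm{\M-\Y^r}\le K_r$ and $\sum_j(\Y^r_{ij})^2/q_{ij}\le K_r^2$ for all $i$.
Define $K_c$ and $\Y^c$ with rows and columns exchanged. Using $\min(\Y^r,\Y^c)$ in
(\ref{eq:K}) gives $K\le K_r+K_c$, so we may assume $K_r\ge K/2$. Fix $\lambda$ with
$\min_\Y\Psi(\Y,\lambda)\ge K^2/4$, and put $x_i=\sqrt{\lambda_i}$.

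It remains to choose $\theta$ and $\Y$ so that column $j$ contributes at most $\omega_j^2$ to
$\Psi$. Write $b_i=x_i\M_{ij}$, and put $\theta_{ij}=\Y_{ij}=0$ where $b_i=0$. If
$\sum_{i:b_i>0}q_{ij}\le1$, take $\theta_{ij}=1$ and $\Y_{ij}=0$ in the other rows. The
contribution is then $\omega_j^2$. Otherwise, by continuity there is $\tau>0$ such that
$\theta_{ij}=\min(1,b_i/(\tau q_{ij}))$ satisfies $\sum_iq_{ij}\theta_{ij}^2=1$. Define $\Y$ by
\[
x_i\Y_{ij}=\min(b_i,\tau q_{ij})=\tau q_{ij}\theta_{ij},
\]
and let $\beta=\sum_i(b_i-x_i\Y_{ij})$. The contribution is $\beta^2+\tau^2$. The terms of
$\beta$ vanish unless $\theta_{ij}=1$, so $\omega_j=\beta+\tau$, which is enough.
\end{Proof}

We now hide one bit in each column. Draw $\vv\in\{\pm1\}^n$ uniformly. Given $\vv$, draw the
signs of $\A$ independently, the sign at $(i,j)$ having mean $v_j\theta_{ij}/2$. Let $\Omega_j$
be the set of rows that an algorithm reads in column $j$.

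\begin{lemma}\label{lem:test}
Suppose an algorithm has error at most $\epsilon$ with probability at least $0.99$ on every
signing. Let $\x\ge0$ be nonzero, and let $I$ be a set of columns $j$ for which, under the
above distribution,
\begin{equation}\label{eq:under}
\E\sum_{i\in\Omega_j}\theta_{ij}^2\le\frac18,\qquad
\PP\Big[\sum_{i\in\Omega_j}x_i\M_{ij}\theta_{ij}>\frac{\omega_j}2\Big]\le\frac18 .
\end{equation}
Then $\epsilon\ge\sqrt w/(12\nm\x)$, where $w=\sum_{j\in I}\omega_j^2$.
\end{lemma}
\begin{Proof}
Assume $w>0$. Let $\mathcal T$ be the transcript, including the random choices of the
algorithm. Given $(\vv,\mathcal T)$, the unread signs are independent and keep their means. So
$\bar\A=\E[\A\mid\vv,\mathcal T]$ satisfies $(\bar\A^T\x)_j=o_j+v_j\beta_j/2$, where
\[
o_j=\sum_{i\in\Omega_j}x_i\A_{ij},\qquad \beta_j=\sum_{i\notin\Omega_j}x_i\M_{ij}\theta_{ij}.
\]
Let $\hat v_j$ be the sign of $(\hat\A^T\x)_j-o_j$, with ties broken arbitrarily. It is a
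function of $\mathcal T$.

Two signs with means $\pm a$, $0\le a\le1/2$, have Kullback--Leibler divergence
$a\ln\frac{1+a}{1-a}\le4a^2$. Fix all coordinates of $\vv$ except $v_j$, and let $\Delta$ be
the total variation distance between the two laws of $\mathcal T$. Apply the chain rule and
Pinsker's inequality in both directions, and average. This gives
$\E\Delta^2\le\frac12\E\sum_{i\in\Omega_j}\theta_{ij}^2\le1/16$ for $j\in I$. Hence
$\PP[\hat v_j\ne v_j]\ge(1-\E\Delta)/2\ge3/8$.

By (\ref{eq:under}), with probability at least $1/4$ we have both $\hat v_j\neq v_j$ and
$\beta_j\ge\omega_j/2$, and then $|((\hat\A-\bar\A)^T\x)_j|\ge\omega_j/4$. The sum of
$\omega_j^2$ over the columns of $I$ where this happens lies in $[0,w]$ and has mean at least
$w/4$. It is therefore at least $w/8$ with probability at least $1/7$, and in that event
$\nm{(\hat\A-\bar\A)^T\x}^2\ge w/128$.

Condition on such a pair $(\vv,\mathcal T)$. Let $\y$ be the unit vector along
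$(\hat\A-\bar\A)^T\x$, and put $\xi=\x^T(\bar\A-\A)\y$. A sign with mean $a$, $|a|\le1/2$, has
kurtosis $(1+3a^2)/(1-a^2)\le3$. Thus $\xi$, a sum of independent centered terms, has
$\E\xi^4\le3(\E\xi^2)^2$. Either $\xi\equiv0$, or the Cauchy--Schwarz and H\"older inequalities
give
\[
\PP[\xi\ge0]\ge\frac{(\E|\xi|)^2}{4\E\xi^2}\ge\frac{(\E\xi^2)^2}{4\E\xi^4}\ge\frac1{12}.
\]
So $\x^T(\hat\A-\A)\y\ge\sqrt{w/128}$ with probability at least $1/84>0.01$, and the claim
follows.
\end{Proof}

An $\epsilon$-accurate algorithm can be \emph{amplified}: run it $100$ times independently, and
return an output that is within $2\epsilon$ of more than half of the outputs, if there is one.
By Hoeffding's inequality the error is at most $3\epsilon$ with probability at least
$1-e^{-100/18}>0.99$. In part (a), the amplified algorithm reads a light element with
probability at most $q_{ij}/16<1/16$. With $\x,\theta$ from Lemma~\ref{lem:dual}, every column
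satisfies (\ref{eq:under}), the second condition by Markov's inequality.
Lemma~\ref{lem:test} gives $3\epsilon\ge K/24$, which completes the proof.

\subsection{The Factor $\sqrt L$ Is Needed}

Fix $r\ge2$ and let $N$ be large. Put $k=\lfloor(\ln N)/6\rfloor$ and $D=\lceil r\sqrt k\rceil$.
Let $\M$ consist of $N$ diagonal all-ones blocks of size $D\times D$, with $q_{ij}=r^4/D$ on the
blocks and zero elsewhere. Then $K\le D/r^2\le2\sqrt k/r$ and $\cost(q)\le r^4ND$.

Run any algorithm of cost at most $ND^2/16$ on uniformly random signs. With probability at
least $3/4$, at least $N/2$ blocks have $D^2/2$ or more unread elements. In each such block,
split these into $k$ groups of size at least $D^2/(4k)$. By the Paley--Zygmund inequality, the
sum of a group has a prescribed sign and magnitude at least $D/(4\sqrt k)$ with probability at
least $3/32$. So, independently given the transcript, each such block has
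$|\sum_{ij}(\A-\hat\A)_{ij}|\ge D\sqrt k/4$ with probability at least $(3/32)^k\ge N^{-0.4}$.
Hence $\nm{\A-\hat\A}\ge\sqrt k/4\ge rK/8$ with probability at least $3/4-o(1)$.

Accuracy below $rK/8$ thus costs at least $\sqrt k\,\cost(q)/(16r^3)$. Since $r$ is arbitrary,
no algorithm can replace $\sqrt L$ by $o(\sqrt{\ln(m+n)})$ in Theorem~\ref{thm:main}(b).

\section{The Value of Mixing $\ell_1$ and $\ell_2$}

A \emph{rule} is a function $f\ge0$ with $f(0)=0$; it gives the rates $q_{ij}=f(\M_{ij})$. The
\emph{pure} rules are $f(\mu)=a\mu$ and $f(\mu)=b\mu^2$. The \emph{hybrids} are
$a\mu+b\mu^2$ with $a,b\ge0$, which covers every $s$ and $\alpha$ in (\ref{eq:hybrid}). A
\emph{blend} is any rule for which $f(\mu)/\mu$ is nondecreasing and $f(\mu)/\mu^2$ is
nonincreasing on $(0,\infty)$. Blends are continuous. They include all sums, maxima and minima
of multiples of the powers $\mu^p$, $1\le p\le2$.

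A rule may be \emph{truncated} by setting it to zero below a threshold. Let
$\Sp(\M,\epsilon)$, $\Sh(\M,\epsilon)$ and $\Sbl(\M,\epsilon)$ be the infimal cost of an
$\epsilon$-sufficient, possibly truncated, rule of each kind. Then $Q\le\Sbl\le\Sh\le\Sp$.

\begin{theorem}\label{thm:mix}
For every nonnegative $\M$ with at most $n$ rows and columns, and every $\epsilon>0$,
\[
\Sp(\M,C\epsilon)\le Cn^{1/3}\,\Sbl(\M,\epsilon),\qquad
\Sh(\M,C\epsilon)\le Cn^{1/4}\,\Sbl(\M,\epsilon).
\]
Both factors are of optimal order, the first even with $\Sh$ in place of $\Sbl$. Namely, for
each fixed $0<\epsilon\le1/150$ and infinitely many $n$, there are $\M,\M'$ of norm one, with
at most $3n$ rows and columns, such that
\begin{align*}
\Sh(\M,\epsilon)&\le Cn/\epsilon^2, & \Sp(\M,1/150)&\ge cn^{4/3},\\
\Sbl(\M',\epsilon)&\le Cn/\epsilon^2, & \Sh(\M',1/150)&\ge cn^{5/4}.
\end{align*}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:mix}}

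The first lemma avoids logarithmic losses. Its estimator is not efficient.

\begin{lemma}\label{lem:median}
If $\M_{ij}^2\le\sigma^2q_{ij}$ on all light elements, then $q$ is
$40\sigma\sqrt{m+n}$-sufficient, with failure probability at most $e^{-0.8(m+n)}$.
\end{lemma}
\begin{Proof}
Let $k=24(m+n)+1$. Since $1-(1-q_{ij}/k)^k\le q_{ij}$, the sample lets us simulate $k$
independent samples of the light elements at rates $q/k$. The other elements are known. For
unit vectors $\x,\y$, each simulated sample gives by rescaling an unbiased estimate of
$\x^T\A\y$ with variance at most $k\sigma^2$. By the inequalities of Chebyshev and Hoeffding,
their median is within $2\sigma\sqrt k$ of $\x^T\A\y$ except with probability $e^{-k/8}$. Take a
union bound over $1/4$-nets of the two unit spheres, which give at most $9^{m+n}$ pairs. Output
any matrix that agrees with all the medians to within $2\sigma\sqrt k$. It differs from $\A$ by
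at most $4\sigma\sqrt k$ on the nets, and so by at most $8\sigma\sqrt k$ in norm.
\end{Proof}

The next two lemmas are consequences of Theorem~\ref{thm:main}(a).

\begin{lemma}\label{lem:drop}
Let $q$ be $1$-sufficient, and let $F$ be the set of elements with $q_{ij}<\min(\M_{ij},c_0)$.
The restriction $\M_F$ of $\M$ to $F$ has $\nm{\M_F}\le C$.
\end{lemma}
\begin{Proof}
Put $\bar q=q/c_0$, so that $K(\M,\bar q)\le72$, and let $\Y$ be a minimizer. The elements of
$F$ are light for $\bar q$, and on them
\[
\M_{ij}\le2(\M_{ij}-\Y_{ij})+\frac{\Y_{ij}^2}{\M_{ij}}
\le2(\M_{ij}-\Y_{ij})+\frac{\Y_{ij}^2}{c_0\bar q_{ij}}.
\]
Schur's test gives $\nm{\M_F}\le144+72^2/c_0$.
\end{Proof}

\begin{lemma}\label{lem:flat}
Let $\J_{k,l}$ be a submatrix of $\M$. If a $(1/150)$-accurate algorithm reads each of its
elements with probability at most $\pi$ on every signing, then $\pi\ge c_0/k$.
\end{lemma}
\begin{Proof}
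Otherwise take $q_{ij}=\pi/c_0<1/k$ on the submatrix and $q_{ij}=1$ elsewhere. A minimizer in
(\ref{eq:K}) has $\|\Y\|_F\le K$, so $1\le\nm{\M_q-\Y}+\nm\Y\le2K$.
Theorem~\ref{thm:main}(a) then gives $1/150\ge1/144$, which is false.
\end{Proof}

\noindent\textbf{The upper bounds.}
Scale so that $\epsilon=1$, and let $q$ be $1$-sufficient rates from a possibly truncated blend
$f$. Both $f(\mu)$ and $f(\mu)/\mu$ are nondecreasing. So the set $F$ of Lemma~\ref{lem:drop}
consists of all nonzero elements below some threshold, and it contains the truncated ones.

The rule $f$ is $1$-sufficient for $\M-\M_F$, since we can fill in $F$ with known values. In
the other direction, a rule that is $C$-sufficient for $\M-\M_F$ becomes, after truncation at
that threshold, $(C+\nm{\M_F})$-sufficient for $\M$ at the same cost. We may therefore assume
that $F$ is empty. Then every magnitude $\mu$ in $\M$ satisfies
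\begin{equation}\label{eq:floor}
\min(1,t\mu)\le(t/c_0)\min(1,f(\mu))\qquad\text{for all }t\ge1 .
\end{equation}
Take $t=n^{1/3}$ for the first bound and $t=n^{1/4}$ for the second.

Suppose $f(n^{-1/2})\ge1/t$. Then $f(\mu)\ge n\mu^2/t$ for $\mu\le n^{-1/2}$, and
$f(\mu)\ge1/t$ for larger $\mu$. So the pure rule $n\mu^2$ costs at most $t\cost(q)$. It is
$C$-sufficient by Lemma~\ref{lem:median}.

Suppose $f(n^{-1/2})<1/t$ with $t=n^{1/3}$. Then $f(\mu)\le\mu\sqrt n/t\le t\mu$ for
$\mu\le n^{-1/2}$, and $f(\mu)\le n\mu^2/t=(t\mu)^2$ for larger $\mu$. Hence
$\min(1,f(\mu))\le\min(1,t\mu)$. The pure rule $t\mu$ is therefore $1$-sufficient, and by
(\ref{eq:floor}) it costs at most $Ct\cost(q)$.

Finally, suppose $f(n^{-1/2})<1/t$ with $t=n^{1/4}$. This says that $f(\mu)<t\mu$ at
$\mu=n^{-1/2}$. If $f(\mu)\le t\mu$ everywhere, we use $t\mu$ again. Otherwise
$f(\mu_0)=t\mu_0$ for some $\mu_0>n^{-1/2}$. Put $b=t/\mu_0\le t^4$. The hybrid $t\mu+b\mu^2$
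dominates $f$, so it is $1$-sufficient. For $\mu\le\mu_0$ we have $b\mu^2\le t\mu$. For
$\mu\ge\mu_0$ we have $f(\mu)\ge t\mu$, and so
\[
\min(1,b\mu^2)\le\min(1,t^2\mu)\le t\min(1,f(\mu)).
\]
Together with (\ref{eq:floor}), this bounds the cost of the hybrid by $Ct\cost(q)$.

\medskip\noindent\textbf{The examples.}
Put $\kappa=6400/\epsilon^2$. In both examples $\nm\Z\le\epsilon$ for large $t$, and we
estimate that block by zero. In both, $\J_{n,n}$ holds the smallest nonzero magnitude, so by
Lemma~\ref{lem:flat} a $(1/150)$-sufficient rule truncates nothing.

Let $n=t^3$ and take $\M$ from (\ref{eq:ex1}). The hybrid $\kappa\mu+t^2\mu^2$ reads all of
$\J_{1,t^2}$, and it is $\epsilon$-sufficient on $\J_{n,n}$ by Lemma~\ref{lem:median} with
$\sigma^2=1/(\kappa n)$. It costs at most $3\kappa n+t^2(t+2)\le C\kappa n$. Now apply
Lemma~\ref{lem:flat} to a pure rule. For $a\mu$, the block $\J_{1,t^2}$ forces $a\ge c_0t$,
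which costs at least $c_0nt$ on $\J_{n,n}$. For $b\mu^2$, the block $\J_{n,n}$ forces
$b\ge c_0n$, which costs at least $c_0nt$ on $\Z$.

Next let $n=t^4$ and
\[
\M'=\J_{n,n}\oplus\J_{t^2,n}\oplus\Z,\qquad f(\mu)=\kappa\min(t\mu,\,n\mu^2).
\]
The three blocks have magnitudes $t^{-4},t^{-3},t^{-2}$ and receive rates
$\kappa/n,\kappa/t^2,\kappa/t$. So the blend $f$ costs at most $3\kappa n$. It is
$\epsilon$-sufficient by Lemma~\ref{lem:median}, applied to the first two blocks with
$\sigma^2=1/(\kappa n)$. For a hybrid, Lemma~\ref{lem:flat} on the second block gives
$at^{-3}+bt^{-6}\ge c_0t^{-2}$. Hence $a\ge c_0t/2$ or $b\ge c_0n/2$. The cost is then at least
$c_0nt/2$, on $\J_{n,n}$ or on $\Z$ respectively. This completes the proof.

\section{Adaptive Sampling and Streaming Memory}

We now drop all restrictions on how elements are chosen. Let
\[
\Lambda(\M,\epsilon)=\inf\{\cost(q):K(\M,q)\le\epsilon\}.
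\]
Theorem~\ref{thm:main}(b) gives $Q(\M,\epsilon)\le C\sqrt{\ln(m+n)}\,\Lambda(\M,\epsilon/C)$.
Given $\M$ and the random positions, that sketch takes one bit per sample. The next theorem
shows that it is nearly optimal in three senses.

\begin{theorem}\label{thm:all}
Let $\M\in\R^{m\times n}$ be nonnegative, let $\epsilon>0$, and put
$\Lambda=\Lambda(\M,312\epsilon)$.
\begin{enumerate}
\item[(a)] $Q(\M,\epsilon)\ge c\Lambda$.
\item[(b)] If every signing of $\M$ is within spectral distance $\epsilon$ of a member of a
family $\mathcal C$, then $\ln|\mathcal C|\ge c\Lambda/\ln(m+n)$.
\item[(c)] Every $\B$ with $\nm{\M-\B}\le\epsilon$ has at least $c\Lambda$ nonzeros.
\end{enumerate}
\end{theorem}

Part (b) limits any improvement of the one-pass algorithm of~\cite{KDM}, including methods
that use the signs, such as random projections and leverage scores. Suppose an algorithm
satisfies (\ref{eq:problem}) and computes its output from $\M$, its random seed and $b$ bits of
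final memory. Since $2^{mn}3^{-mn}<1$, some list of $mn$ seeds contains a successful one for
every signing. Hence $b\ge c\Lambda/\ln(m+n)-\log_2(mn)$, for any number of passes.

\subsection{Proof of Theorem~\ref{thm:all}}

All three parts use the same dual vector. For $\z\ge0$ in $\R^m$, define
\[
h_{ij}=\min(1,z_i\M_{ij}),\qquad g_j=\sum_ih_{ij},\qquad y_j=\min(1,g_j),\qquad
\Gamma=\sum_jy_jg_j=\sum_j\min(g_j,g_j^2).
\]
Note that $\nm\y^2\le\Gamma$.

\begin{lemma}\label{lem:cert}
If $\Lambda(\M,6)>10s>0$ then, after transposing if necessary, some $\z\ge0$ has
$\nm\z^2=s\le\Gamma$.
\end{lemma}
\begin{Proof}
Suppose not, and put $\eta=s/(mn)$. Consider the compact convex set of tuples $(\X,\Y,\T,q)$
with $\X,\Y\ge0$, with $\T,q\in[0,1]^{m\times n}$, and with
$\X_{ij}+\Y_{ij}=(1-\T_{ij})\M_{ij}$. For a probability vector $\lambda$, put
$z_i=\sqrt{s\lambda_i}$ and
\[
\Psi=\nm{\X^T\z}^2+\sum_{ij}\Big(\frac{z_i^2\Y_{ij}^2}{q_{ij}+\eta}+q_{ij}+\T_{ij}\Big).
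\]
As in Lemma~\ref{lem:dual}, $\Psi$ is continuous, convex in the tuple, and concave in $\lambda$.

Fix $\lambda$. In columns with $g_j<1$, take $\X_{ij}=\M_{ij}$. In the other columns, take
$\T_{ij}=1$ if $z_i\M_{ij}\ge1$, and otherwise take $\Y_{ij}=\M_{ij}$ and $q_{ij}=z_i\M_{ij}$.
Set the remaining variables to zero. This gives $\Psi\le2\Gamma\le2s$. By the minimax theorem,
one tuple has $\Psi\le2s$ for all $\lambda$. It satisfies
\[
\nm\X^2\le2,\qquad \max_i\sum_j\frac{\Y_{ij}^2}{q_{ij}+\eta}\le2,\qquad
\sum_{ij}(q_{ij}+\T_{ij})\le2s .
\]
The rates $q_{ij}+\eta+2\T_{ij}$ sum to at most $5s$. Add the rates obtained in the same way
with rows and columns exchanged, and call the result $\bar q$. Write $\X',\Y'$ for the matrices
of the second construction.

An element that is light for $\bar q$ has $\T_{ij}<1/2$. So $\M_{ij}\le2\X_{ij}+2\Y_{ij}$
there, and likewise for $\X',\Y'$. Thus $\bar\Y=\min(\M_{\bar q},2\Y,2\Y')$ satisfies
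$\M_{\bar q}-\bar\Y\le2\X+2\X'$ and $\nu_{\bar q}(\bar\Y)^2\le8$. This gives
$K(\M,\bar q)\le4\sqrt2<6$ and $\cost(\bar q)\le10s$, a contradiction.
\end{Proof}

Scale so that $\epsilon=1/52$, and assume $\Lambda=\Lambda(\M,6)>0$. Lemma~\ref{lem:cert}
provides $\z$ with $\Lambda/11=\nm\z^2\le\Gamma$. It is enough to prove each bound with
$\Gamma$ in place of $\Lambda$.

\medskip\noindent\textbf{Part (a).}
Put $\bar g_j=\max(1,g_j)$, $\x=\z$ and $\theta_{ij}=h_{ij}/(z_i\M_{ij}\sqrt{\bar g_j})$. Then
$\theta_{ij}^2\le1/\bar g_j$ and $\omega_j^2=\min(g_j,g_j^2)\le\bar g_j$. Suppose an
$\epsilon$-accurate algorithm has cost at most $\Gamma/3200$. Amplify it, so that
$\sum_j\E|\Omega_j|\le\Gamma/32$, and let $I=\{j:\E|\Omega_j|\le\bar g_j/16\}$.

The first condition in (\ref{eq:under}) holds on $I$. The event in the second is
$\sum_{i\in\Omega_j}h_{ij}>g_j/2$. It forces $|\Omega_j|\ge\bar g_j/2$, so its probability is
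at most $1/8$. Also $\sum_{j\notin I}\omega_j^2\le16\sum_j\E|\Omega_j|\le\Gamma/2$.
Lemma~\ref{lem:test} now gives $3/52\ge1/(12\sqrt2)$, which is false.

\medskip\noindent\textbf{Part (b).}
Let $H=\{(i,j):z_i\M_{ij}>1\}$. First suppose $|H|\ge\Gamma/4$, and vary only the signs on $H$.
Two such signings within $2\epsilon$ of each other differ in at most $\epsilon^2z_i^2$ places
in row $i$, hence in at most $\epsilon^2\Gamma\le|H|/4$ places in all. By Hoeffding's
inequality, one member of $\mathcal C$ serves at most a fraction $e^{-|H|/8}$ of them. So
$\ln|\mathcal C|\ge\Gamma/32$.

Now suppose $|H|<\Gamma/4$. Fix the signs on $H$ and subtract those elements from all matrices.
The function $\min(g,g^2)$ is $2$-Lipschitz, so $\Gamma$ drops by at most half. After renaming,
we have $h_{ij}=z_i\M_{ij}\le1$ and $\nm\z^2\le2\Gamma$. Replace each useful member of
$\mathcal C$ by a signing that it serves, and discard the others. Every signing is now within
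$2\epsilon$ of a signing in $\mathcal C$.

We compare both families with a random test matrix. Put $\ell=1+\ln m$ and
$d_j=\lceil g_j/\ell\rceil\le m$, and omit from all sums the columns with $g_j=0$. Take
independent standard Gaussians $u_{il}$ and independent uniform signs $v_{jl}$, and set
\[
\W_{ij}=\frac{z_iy_j}{\sqrt{d_j}}\sum_{l\le d_j}u_{il}v_{jl}.
\]
With $\langle\cdot,\cdot\rangle$ the element-wise inner product, the maximum over all signings
satisfies
\begin{equation}\label{eq:width}
\E\max_\A\langle\A,\W\rangle=\sum_{ij}\M_{ij}\,\E|\W_{ij}|=\sqrt{2/\pi}\;\Gamma .
\end{equation}

The matrix $\W$ is a sum over $l$ of rank-one matrices. Its expected nuclear norm is therefore
at most $\nm\z\sum_la_l$, where $a_l^2=\sum_{j:d_j\ge l}y_j^2/d_j$. Here $a_1^2\le\Gamma$. If
$d_j\ge2$, then $g_j>1$ and $d_j\le2g_j/\ell$. Hence
\[
\Big(\sum_{l\ge2}a_l\Big)^2\le\sum_{l\le m}\frac1l\cdot\sum_{l\ge2}l\,a_l^2
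\le\ell\sum_{j:d_j\ge2}d_j\le2\Gamma .
\]
So the expected nuclear norm is at most $4\Gamma$, and restricting the maximum in
(\ref{eq:width}) to $\mathcal C$ lowers its expectation by at most $8\epsilon\Gamma$.

Let $\G_j$ be the $m\times d_j$ matrix with elements $\sqrt{h_{ij}}\,u_{il}$. For fixed $u$ and
any signing $\A$, $\langle\A,\W\rangle$ is a linear form in the signs $v_{jl}$. Since
$z_i\A_{ij}=\pm h_{ij}$, its squared coefficients sum to at most
\[
V=\sum_j y_j^2g_j\nm{\G_j}^2/d_j .
\]
Let $h_j=\max_ih_{ij}\le\min(1,g_j)$, so that $d_jh_j\le2g_j$. The Chevet--Gordon inequality
gives $\E\nm{\G_j}\le\sqrt{g_j}+\sqrt{d_jh_j}$, and the Gaussian Poincar\'e inequality gives
$\operatorname{Var}\nm{\G_j}\le h_j$. So $\E\nm{\G_j}^2\le7g_j$ and $\E V\le7\ell\Gamma$. The
sub-Gaussian maximal inequality now yields
\[
\big(\sqrt{2/\pi}-8\epsilon\big)\Gamma\le\E\max_{\A\in\mathcal C}\langle\A,\W\rangle
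\le\E\sqrt{2V\ln|\mathcal C|}\le\sqrt{14\,\ell\,\Gamma\ln|\mathcal C|}.
\]
The left side exceeds $\Gamma/2$, so $\ln|\mathcal C|\ge\Gamma/(56\ell)$.

\medskip\noindent\textbf{Part (c).}
Return to the original $\M$ and $\Gamma$. Let $U$ be the support of $\B$, with $k_i$ elements
in row $i$, and suppose $|U|\le\Gamma/2$. The matrix $\X=\M-\B$ agrees with $\M$ off $U$, and
its rows have norm at most $\epsilon$. Since $h_{ij},y_j\le1$,
\[
\frac\Gamma2\le\sum_{(i,j)\notin U}z_i\M_{ij}y_j
\le\z^T\X\y+\epsilon\sum_iz_i\sqrt{k_i}
\le\epsilon\nm\z\big(\nm\y+\sqrt{|U|}\big)\le2\epsilon\Gamma .
\]
This is false for $\epsilon=1/52$, and the theorem is proved.

\section{The Distance from the Hybrid to the Optimum}

Above $n\log n$ samples the optimum has an explicit form, with no change in accuracy. For each
row $i$, let $z_i$ be the largest solution of
\[
\sum_j\min(1,z_i\M_{ij}/\epsilon)=z_i^2 .
\]
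Define $z'_j$ for each column in the same way, and put
$\Phi(\M,\epsilon)=\sum_iz_i^2+\sum_j(z_j')^2$. These numbers are capped versions of the row
and column weights of~\cite{AKL,BKKS}.

\begin{theorem}\label{thm:gap}
Let $\M\in\R^{m\times n}$ be nonnegative with $m\le n$, and let $\epsilon>0$. With $Q$, $\Phi$
and $\Sh$ all evaluated at $(\M,\epsilon)$,
\[
c\Phi-n\le Q\le C\Big(\Phi+\sqrt{n\Phi\ln(2n)}\Big),\qquad \Sh\le Cn\sqrt{Q+n}.
\]
Conversely, for every integer $D\in[\sqrt n,n]$ there is a zero-one matrix with at most $2n$
rows and columns for which, at $\epsilon=\sqrt n/150$, we have $Q\le CD^2$ while every
$\epsilon$-sufficient rule costs at least $cnD$.
\end{theorem}
\begin{Proof}
Scale so that $\epsilon=1$. By concavity, $z_i$ is the largest $z$ with
$\sum_j\min(1,z\M_{ij})\ge z^2$. For $\kappa\ge1$ we have
$\sum_j\min(1,z_i\M_{ij}/\kappa^2)\ge(z_i/\kappa)^2$, so
$\Phi(\M,1)\le\kappa^2\Phi(\M,\kappa)$. A constant factor in accuracy can therefore be traded
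for a constant factor in $\Phi$. We also have
\begin{equation}\label{eq:row}
\sum_j\min(1,r\M_{ij})\le rz_i\qquad\text{for all }r\ge z_i .
\end{equation}

For the lower bound, take $q$ with $K(\M,q)\le1$ and $\cost(q)=s$, and let $\Y$ be a minimizer.
Let $\mathbf 1$ be the all-ones vector. Cauchy--Schwarz in each row gives
$\nm{\Y\mathbf 1}\le\sqrt s$. At most $s$ elements are not light, so
\[
\nm\z^2\le s+\z^T\M_q\mathbf 1\le s+\nm\z(\sqrt n+\sqrt s).
\]
Hence $\nm\z^2\le4s+2n$, and the same holds for the columns. So
$\Phi\le8\Lambda+4n$ at every accuracy, and Theorem~\ref{thm:all}(a) gives $Q\ge c\Phi-n$.

For the upper bound, put $L=\ln(6n)$, sample at rates $\M_{ij}\max(z_i,z'_j,\sqrt L)$, and
rescale to make the sketch unbiased. Its random elements have magnitude at most $1/\sqrt L$.
The variances in row $i$ sum to at most $\sum_{j:z_i\M_{ij}<1}\M_{ij}/z_i\le1$, and likewise in
each column. By Lemma~\ref{lem:bvh} the sketch is $C$-accurate. By (\ref{eq:row}) it costs at
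most $\Phi+\sqrt L\sum_iz_i\le\Phi+\sqrt{Ln\Phi}$.

The rule $\sqrt n\,\mu$, which is that of~\cite{AHK}, is $C$-sufficient by Lemma~\ref{lem:bvh}
with $\sigma=1$ and $\gamma=n^{-1/2}$. Since $z_i\le\sqrt n$, inequality (\ref{eq:row}) bounds
its cost by $\sqrt n\sum_iz_i\le n\sqrt\Phi\le Cn\sqrt{Q+n}$.

For the converse, take the block-diagonal sum of a $1\times n$ all-ones row and
$\lfloor n/D\rfloor\le D$ all-ones blocks of size $D\times D$. Read the row in full, and sample
the square blocks at rate $3200D/\epsilon^2$. By Lemma~\ref{lem:median} in each block, the error
exceeds $\epsilon$ with probability at most $De^{-1.6D}<1/3$. The cost is at most $CD^2$. A
rule, however, gives all nonzeros the same rate. After scaling by $n^{-1/2}$,
Lemma~\ref{lem:flat} on the row shows that this rate is at least $c_0$, and there are at least
$nD/2$ nonzeros.
\end{Proof}

\section{Conclusion}

With known magnitudes and worst-case signs, the advantage of hybrid sampling is real. It
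reaches order $n^{1/3}$ against every estimator, and up to a constant in accuracy that is its
ceiling. Other blends can gain a factor of order $n^{1/4}$ over the hybrid. For $Q\ge n$, the
worst-case cost of the best hybrid has the order of the geometric mean of the optimum $Q$ and
the cost $n^2$ of reading everything. Row and column weights close this gap up to a factor
$O(\sqrt{\log n})$, and up to a constant once $Q\ge n\log n$.

Our upper bounds carry over to PCA through Theorem~3 of~\cite{KDM}, which uses only the
spectral error of the sketch. Our lower bounds concern that spectral error. They do not exclude
recovering a principal subspace more cheaply by a method that never approximates the whole
matrix, or doing better under assumptions on the signs, such as low rank.

\end{document}
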